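\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\trn}{^{\top}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmD}{\mathrm{D}}
\newcommand{\gm}{\mathbin{\#_{\theta}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Diag}{Diag}

\title{A short proof of geodesic convexity for data-rate optimization in remote state estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Restoration entropy measures the data rate needed to observe a dynamical system from a remote location. For a $C^1$-system on a compact forward-invariant set which is the closure of its interior, with invertible Jacobians in the discrete-time case, it is given by the infimum of a functional of Riemannian metrics. Kawan, Hafstein and Giesl proved that this functional is geodesically convex and based a subgradient algorithm on this fact. We give a short proof of their convexity theorem, including its majorization form and its version for ODEs. The proof rests on one identity between Gram determinants, and the only matrix inequality it uses comes from the max-min formula for eigenvalues. For metrics conformal to a constant one, the same approach yields closed formulas for subgradients without a spectral gap assumption.
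\end{abstract}

\section{Introduction}

An observer that receives its data through a digital channel can track a dynamical system only if the capacity of the channel is large enough. If the estimation error is to stay within a fixed multiple of its initial bound, the critical capacity is the \emph{restoration entropy} of Matveev and Pogromsky \cite{MP}. Its computation is therefore a basic step in the design of such observers.

Consider the system $x(t+1)=\phi(x(t))$, where $\phi:\R^n\to\R^n$ is of class $C^1$. Let $K$ be a compact forward-invariant set which is the closure of its interior and on which $\rmD\phi$ is invertible. A Riemannian metric on $K$ is a continuous map $P$ from $K$ to the space $\SC_n^+$ of positive definite symmetric matrices. Denote by $\alpha_1^P(x)\geq\ldots\geq\alpha_n^P(x)$ the singular values of
\begin{equation}\label{eq_B}
  P(\phi(x))^{\frac12}\,\rmD\phi(x)\,P(x)^{-\frac12}.
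\end{equation}
Kawan, Matveev and Pogromsky \cite{KMP} showed that the restoration entropy equals $\inf_P\Sigma(P)$, where
\begin{equation}\label{eq_Sigma}
  \Sigma(P):=\max_{x\in K}\Sigma^P(x),\qquad \Sigma^P(x):=\sum_{i=1}^n\max\{0,\log_2\alpha_i^P(x)\}.
\end{equation}

The key result of Kawan, Hafstein and Giesl \cite[Lem.~3.2]{KHG} turns this into a convex minimization problem. If two metrics are joined pointwise by geodesics of $\SC_n^+$, then every partial sum $\sum_{i\leq k}\log_2\alpha_i^P(x)$ is convex along the resulting path, and the full sum is affine. Hence, $\Sigma$ is convex along the path. The corresponding functional for ODEs is convex as well \cite[Lem.~3.5]{KHG}.

The purpose of this paper is to give a simpler proof of these results. We take the $k$ most expanded directions at the midpoint of the path. At one endpoint we test the Jacobian on these vectors, and at the other endpoint we test its transpose on the covectors dual to their images. Each test bounds a product of singular values from below by a quotient of two Gram determinants. When the two quotients are multiplied, the determinants cancel and the value at the midpoint remains. This is carried out in Lemma \ref{lem_key}, for all $k$ at once.

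Section \ref{sec_prelim} collects the linear algebra that we need. The convexity theorems are proved in Section \ref{sec_convexity}. The remaining material shows that the rest of the theory behind the algorithm of \cite{KHG} needs no further matrix analysis: Section \ref{sec_reduction} treats the finite-dimensional problem, and Section \ref{sec_subgradients} derives its subgradients. Section \ref{sec_conclusions} contains some closing remarks.

\subsection{Relations to other work}

The proof in \cite{KHG} also works with midpoints. It rearranges a product of matrix square roots by similarity transformations, applies Weyl's inequality between eigenvalues and singular values and then Horn's inequality for products, and identifies one of the resulting factors in a second computation. The passage to continuous time uses a perturbation result for singular values from \cite{KMP} and the derivative of the matrix square root. The convexity theorem is the basis of the projected subgradient method in \cite{LKHGY}, and Kawan \cite{Kaw} relates it to the $L^2$-geometry of the space of metrics.

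The underlying matrix inequality has several close relatives. For invertible Jacobians, it amounts to the convexity of the vector-valued distance on $\SC_n^+$ along pairs of geodesics. For this distance, see Bochi \cite[Sec.~4]{Boc}, who also points to work of Parreau on general symmetric spaces. The convexity of the distance defined by the operator norm is due to Corach, Porta and Recht \cite{CPR}. Log-convexity theorems of the same type were proved by Bourin and Lee \cite[Thm.~1.2]{BL} and Hiai \cite[Thm.~2.1]{Hia}.

The shortest earlier route known to us is the technique of Ando and Hiai \cite{AH}, as used in the proof of \cite[Thm.~2.1]{Hia}. There, the case $k=1$ is obtained from the monotonicity of the weighted geometric mean, a form of the L\"owner--Heinz theorem, and is then applied to exterior powers. Up to scaling, however, this monotonicity \emph{is} the case $k=1$. A complete proof along that route therefore consists of a proof of the L\"owner--Heinz theorem, the passage to the geometric mean, and the behavior of means and eigenvalues under exterior powers. Our argument needs none of these steps, nor the inequalities of Weyl and Horn.

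Its ingredients are classical. Identity \eqref{eq_midpoint} is the Riccati equation of the geometric mean \cite[Ch.~4]{Bha}. Inequality \eqref{eq_compress} is Poincar\'e's separation theorem, whose determinant form \eqref{eq_det} already underlies Horn's paper \cite{Hor}. Combining a spectral estimate at midpoints with continuity is the method of Pedersen's proof of the L\"owner--Heinz theorem \cite{Ped}, and both the proof in \cite{KHG} and ours belong to this family. Our contribution is the choice of two test matrices for which the Gram determinants cancel. We are not aware of an earlier proof of this form.

\section{Preliminaries}\label{sec_prelim}

\subsection{Notation}

Throughout, $\log=\log_2$, and $\SC_n$ is the space of real symmetric $n\times n$ matrices. The singular values of $B\in\R^{n\times n}$ are $\alpha_1(B)\geq\ldots\geq\alpha_n(B)$. For $\xi,\eta\in\R^n$ with nonincreasing entries, the majorization $\xi\preceq\eta$ means that $\sum_{i\leq k}\xi_i\leq\sum_{i\leq k}\eta_i$ for all $k$, with equality for $k=n$. A function on a Riemannian manifold is \emph{geodesically convex} if its composition with every geodesic is convex.

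\subsection{Geodesics of positive matrices}

We equip $\SC_n^+$ with the trace metric $\langle v,w\rangle_p=\tr(p^{-1}vp^{-1}w)$, where $v,w\in\SC_n$. The geodesic from $p$ to $q$ is (see \cite[Thm.~6.1.6]{Bha})
\begin{equation}\label{eq_geodesic}
  p\gm q:=p^{\frac12}\bigl(p^{-\frac12}qp^{-\frac12}\bigr)^{\theta}p^{\frac12},\qquad\theta\in[0,1].
\end{equation}
Thus, every geodesic has the form $\gamma(\theta)=g\,c^{\theta}g$ with $g,c\in\SC_n^+$. Adding exponents, we find that
\begin{equation}\label{eq_midpoint}
  \gamma\bigl(\tfrac{s+t}{2}\bigr)\,\gamma(t)^{-1}\,\gamma\bigl(\tfrac{s+t}{2}\bigr)=\gamma(s).
\end{equation}

\subsection{Generalized eigenvalues}

For $h\in\SC_n$ and $p\in\SC_n^+$, let $\lambda_1(h|p)\geq\ldots\geq\lambda_n(h|p)$ be the roots of $\det(h-\lambda p)=0$. They are the eigenvalues of the symmetric matrix $p^{-\frac12}hp^{-\frac12}$. Hence, they depend continuously on $(h,p)$, there is a basis of vectors $v_i$ with $hv_i=\lambda_i(h|p)\,pv_i$, and the Courant--Fischer max-min formula \cite[Sec.~III.1]{Bh2} reads
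\begin{equation*}
  \lambda_i(h|p)=\max_{\dim E=i}\ \min_{0\neq v\in E}\frac{v\trn hv}{v\trn pv}.
\end{equation*}
Let $V\in\R^{n\times k}$ have rank $k$. Admitting only subspaces $E$ of the range of $V$ gives
\begin{equation}\label{eq_compress}
  \lambda_i(V\trn hV\,|\,V\trn pV)\leq\lambda_i(h|p),\qquad i=1,\ldots,k,
\end{equation}
with equality if $k=n$. For positive semidefinite $h$, these inequalities can be multiplied:
\begin{equation}\label{eq_det}
  \frac{\det(V\trn hV)}{\det(V\trn pV)}\leq\prod_{i=1}^k\lambda_i(h|p),\qquad\text{with equality if }k=n.
\end{equation}
Finally, let $B=\hat p^{\frac12}Ap^{-\frac12}$ with $A\in\R^{n\times n}$ and $p,\hat p\in\SC_n^+$. The numbers $\alpha_i(B)^2$ are the eigenvalues of both $B\trn B$ and $BB\trn$, that is,
\begin{equation}\label{eq_dual}
  \alpha_i\bigl(\hat p^{\frac12}Ap^{-\frac12}\bigr)^2=\lambda_i(A\trn\hat pA\,|\,p)=\lambda_i(Ap^{-1}A\trn\,|\,\hat p^{-1}).
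\end{equation}

\section{The convexity property}\label{sec_convexity}

For metrics $P,Q$ on $K$, put $(P\gm Q)(x):=P(x)\gm Q(x)$. Since \eqref{eq_geodesic} is smooth in $(p,q)$, this is again a metric, and it is of class $C^1$ if $P$ and $Q$ are. Both convexity theorems follow from the next lemma.

\begin{lemma}\label{lem_key}
Let $\gamma,\hat\gamma:[0,1]\to\SC_n^+$ be geodesics, $A\in\R^{n\times n}$ and $1\leq k\leq\rank A$. Then
\begin{equation*}
  f(\theta):=\sum_{i=1}^k\log\alpha_i\bigl(\hat\gamma(\theta)^{\frac12}A\,\gamma(\theta)^{-\frac12}\bigr)
\end{equation*}
is convex on $[0,1]$. If $k=n$, then $f$ is affine.
\end{lemma}

\begin{proof}
As $f$ is continuous, it suffices to show that $2f(\frac{s+t}{2})\leq f(s)+f(t)$ for all $s,t$, with equality if $k=n$. Let $p,m,q$ be the values of $\gamma$ at $s,\frac{s+t}{2},t$, and let $\hat p,\hat m,\hat q$ be those of $\hat\gamma$. By \eqref{eq_midpoint}, we have $mq^{-1}m=p$ and $\hat m\hat q^{-1}\hat m=\hat p$.

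Let $\Lambda$ be the diagonal matrix with entries $\lambda_i(A\trn\hat mA\,|\,m)>0$, $i=1,\ldots,k$, and let the columns of $V\in\R^{n\times k}$ be corresponding linearly independent eigenvectors. Put
\begin{equation*}
  W:=\hat mAV,\qquad\text{so that}\qquad A\trn W=mV\Lambda.
\end{equation*}
The second equation shows that $W$ has rank $k$, and the two equations give
\begin{equation*}
  W\trn\hat q^{-1}W=V\trn A\trn\hat pAV,\qquad W\trn Aq^{-1}A\trn W=\Lambda\,V\trn pV\,\Lambda.
\end{equation*}
Taking determinants, we obtain
\begin{equation}\label{eq_key}
  (\det\Lambda)^2=\frac{\det(V\trn A\trn\hat pAV)}{\det(V\trn pV)}\cdot\frac{\det(W\trn Aq^{-1}A\trn W)}{\det(W\trn\hat q^{-1}W)}.
\end{equation}
By \eqref{eq_dual}, $\det\Lambda=4^{f((s+t)/2)}$. By \eqref{eq_det} and \eqref{eq_dual}, the first quotient is at most $4^{f(s)}$ and the second is at most $4^{f(t)}$, with equality in both cases if $k=n$.
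\end{proof}

\subsection{The discrete-time case}

Let $\phi$ and $K$ be as in the introduction, and write $A(x):=\rmD\phi(x)$. We collect the logarithms of the singular values of \eqref{eq_B} in the vector
\begin{equation*}
  \vec\sigma^P(x):=\bigl(\log\alpha_1^P(x),\ldots,\log\alpha_n^P(x)\bigr).
\end{equation*}
The following theorem is \cite[Lem.~3.2 and Cor.~3.4]{KHG}.

\begin{theorem}\label{thm_dt}
Let $\phi$ be a $C^1$-map whose Jacobian is invertible on the compact forward-invariant set $K$. For all $P,Q\in C^0(K,\SC_n^+)$, $x\in K$ and $\theta\in[0,1]$,
\begin{equation}\label{eq_dt}
  \vec\sigma^{P\gm Q}(x)\preceq(1-\theta)\,\vec\sigma^P(x)+\theta\,\vec\sigma^Q(x).
\end{equation}
Consequently,
\begin{equation}\label{eq_dt_Sigma}
  \Sigma^{P\gm Q}(x)\leq(1-\theta)\Sigma^P(x)+\theta\Sigma^Q(x),\qquad
  \Sigma(P\gm Q)\leq(1-\theta)\Sigma(P)+\theta\Sigma(Q).
\end{equation}
\end{theorem}

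\begin{proof}
Relation \eqref{eq_dt} follows from Lemma \ref{lem_key} for $k=1,\ldots,n$ with $A=A(x)$, $\gamma(\theta)=P(x)\gm Q(x)$ and $\hat\gamma(\theta)=P(\phi(x))\gm Q(\phi(x))$. Moreover, $\Sigma^P(x)=\max_{0\leq k\leq n}\sum_{i\leq k}\log\alpha_i^P(x)$, where the empty sum is zero. Maximizing over $k$ and then over $x$ gives \eqref{eq_dt_Sigma}.
\end{proof}

\begin{remark}
The inequalities \eqref{eq_dt_Sigma} also hold for singular Jacobians, with $\log0:=-\infty$ in \eqref{eq_Sigma}. In that case, the maximum over $k$ can be restricted to $k\leq\rank A(x)$. This range does not depend on the metric and is covered by Lemma \ref{lem_key}.
\end{remark}

\subsection{The continuous-time case}

Now let $\phi^t$ be the flow of $\dot x=F(x)$ with $F\in C^1(\R^n,\R^n)$, and write $A(x):=\rmD F(x)$. As before, $K$ is compact, forward-invariant and the closure of its interior. For $P\in C^1(K,\SC_n^+)$, let $\dot P(x)$ be the derivative of $t\mapsto P(\phi^t(x))$ at $t=0^+$, and define
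\begin{gather*}
  \zeta_i^P(x):=\lambda_i\bigl(P(x)A(x)+A(x)\trn P(x)+\dot P(x)\,\big|\,P(x)\bigr),\qquad
  \vec\zeta^{\,P}(x):=\bigl(\zeta_1^P(x),\ldots,\zeta_n^P(x)\bigr),\\
  \hat\Sigma^P(x):=\sum_{i=1}^n\max\{0,\zeta_i^P(x)\},\qquad
  \hat\Sigma(P):=\max_{x\in K}\hat\Sigma^P(x).
\end{gather*}
In this setting, the restoration entropy is $\frac{1}{2\ln2}\inf_P\hat\Sigma(P)$, see \cite{KMP}. The next theorem contains \cite[Lem.~3.5 and Cor.~3.6]{KHG}.

\begin{theorem}\label{thm_ct}
Let $F$ and $K$ be as above. For all $P,Q\in C^1(K,\SC_n^+)$, $x\in K$ and $\theta\in[0,1]$,
\begin{equation}\label{eq_ct}
  \vec\zeta^{\,P\gm Q}(x)\preceq(1-\theta)\,\vec\zeta^{\,P}(x)+\theta\,\vec\zeta^{\,Q}(x).
\end{equation}
Consequently, \eqref{eq_dt_Sigma} holds with $\hat\Sigma$ in place of $\Sigma$.
\end{theorem}

\begin{proof}
For $R\in C^1(K,\SC_n^+)$ and $t>0$, define $H_t\in\SC_n$ by
\begin{equation*}
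  \rmD\phi^t(x)\trn R(\phi^t(x))\,\rmD\phi^t(x)=R(x)+tH_t.
\end{equation*}
Since $\rmD\phi^t(x)=I+tA(x)+o(t)$, we have $H_t\to R(x)A(x)+A(x)\trn R(x)+\dot R(x)$ as $t\to0^+$. Let $\alpha_i^R(t,x)$ be the singular values of $R(\phi^t(x))^{\frac12}\rmD\phi^t(x)R(x)^{-\frac12}$. By \eqref{eq_dual},
\begin{equation*}
  \alpha_i^R(t,x)^2=\lambda_i\bigl(R(x)+tH_t\,|\,R(x)\bigr)=1+t\,\lambda_i\bigl(H_t\,|\,R(x)\bigr).
\end{equation*}
The continuity of $\lambda_i$ therefore yields
\begin{equation*}
  \zeta_i^R(x)=\lim_{t\to0^+}\frac{2\ln2}{t}\log\alpha_i^R(t,x).
\end{equation*}
Lemma \ref{lem_key}, applied to the invertible matrix $\rmD\phi^t(x)$, gives \eqref{eq_dt} for the time-$t$ map. We multiply this relation by $(2\ln2)/t$ and let $t\to0^+$, using the above limit for $R=P$, $Q$ and $P\gm Q$. This proves \eqref{eq_ct}. The last assertion follows by maximizing the partial sums over $k$ and $x$.
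\end{proof}

\section{The finite-dimensional problem}\label{sec_reduction}

\subsection{Convexity in the parameters}

The algorithm of \cite{KHG} searches among metrics conformal to a constant one. Let $\mu(x)\in\R^N$, $N=\binom{d+n}{n}$, be the vector of all monomials of degree at most $d$, and put
\begin{equation*}
  P_{a,p}(x):=\rme^{a\trn\mu(x)}p,\qquad(a,p)\in M:=\R^N\times\SC_n^+.
\end{equation*}
We give $M$ the product of the Euclidean metric and the trace metric. For $x\in K$ and $0\leq k\leq n$, the $k$-th partial sums of $\vec\sigma^{P_{a,p}}(x)$ and $\vec\zeta^{\,P_{a,p}}(x)$ are, respectively,
\begin{align*}
  J_{k,x}(a,p)&=\frac{k}{2\ln2}\,a\trn[\mu(\phi(x))-\mu(x)]+\sum_{i=1}^k\log\alpha_i\bigl(p^{\frac12}A(x)p^{-\frac12}\bigr),\\
  \hat J_{k,x}(a,p)&=k\,a\trn\rmD\mu(x)F(x)+\sum_{i=1}^k\lambda_i\bigl(pA(x)+A(x)\trn p\,|\,p\bigr).
\end{align*}
Their maxima over $k$ and $x$ are the objective functions $J(a,p):=\Sigma(P_{a,p})$ and $\hat J(a,p):=\hat\Sigma(P_{a,p})$. As in \cite[Prop.~4.2]{KHG}, convexity passes to the parameters.

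\begin{proposition}\label{prop_J}
The functions $J_{k,x}$, $\hat J_{k,x}$, $J$ and $\hat J$ are geodesically convex on $M$.
\end{proposition}

\begin{proof}
The geodesic from $(a,p)$ to $(b,q)$ is $\theta\mapsto((1-\theta)a+\theta b,\,p\gm q)$. Pulling the scalar factors out of \eqref{eq_geodesic} shows that the metric with these parameters is $P_{a,p}\gm P_{b,q}$. Hence, Theorems \ref{thm_dt} and \ref{thm_ct} apply.
\end{proof}

\subsection{The subgradient algorithm}

A vector $s\in T_zM$ is a \emph{subgradient} of $f:M\to\R$ at $z$ if $f(\gamma(\theta))\geq f(z)+\theta\langle s,\dot\gamma(0)\rangle_z$ for all $\theta\geq0$ and all geodesics with $\gamma(0)=z$. The subgradient algorithm picks a subgradient $s_j$ at the current point $z_j$. It stops if $s_j=0$, in which case $z_j$ is a minimizer, and otherwise moves to $z_{j+1}=\exp_{z_j}(-\theta_js_j/|s_j|)$.

Its convergence rests on \cite[Thm.~3.2]{FLP}, which we recall in the form used in \cite[Sec.~4.2]{KHG}. Suppose that $f$ is geodesically convex on a complete manifold with sectional curvature bounded below, that the step sizes $\theta_j>0$ satisfy $\sum\theta_j=\infty$ and $\sum\theta_j^2<\infty$, and that the algorithm does not stop. Then $\liminf f(z_j)=\inf f$, and $z_j$ tends to a minimizer if there is one.

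The geometric hypotheses hold on $M$ by homogeneity. The maps $(a,p)\mapsto(a+b,gpg\trn)$, with $g$ invertible, form a transitive group of isometries. Thus, $M$ is complete, and all values of its sectional curvature are attained on the compact set of tangent planes at one point.

\section{Closed formulas for subgradients}\label{sec_subgradients}

Inequality \eqref{eq_compress} provides smooth functions which touch $J_{k,x}$ and $\hat J_{k,x}$ from below. By the following standard observation, it suffices to differentiate these.

\begin{lemma}\label{lem_touch}
Let $f:M\to\R$ be geodesically convex, and let $\ell:M\to\R$ be differentiable with $\ell\leq f$ and $\ell(z)=f(z)$. Then the gradient of $\ell$ at $z$ is a subgradient of $f$ at $z$.
\end{lemma}

\begin{proof}
If $\gamma$ is a geodesic starting at $z$ and $0<\varepsilon\leq\theta$, then
\begin{equation*}
  \frac{f(\gamma(\theta))-f(z)}{\theta}\geq\frac{f(\gamma(\varepsilon))-f(z)}{\varepsilon}\geq\frac{\ell(\gamma(\varepsilon))-\ell(z)}{\varepsilon}.
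\end{equation*}
Now let $\varepsilon\to0^+$.
\end{proof}

Fix $(a,p)\in M$, $x\in K$ and $0\leq k\leq n$, and abbreviate $A:=A(x)$ and $B:=p^{\frac12}Ap^{-\frac12}$. If $(k,x)$ attains the maximum defining $J(a,p)$, then by definition every subgradient of $J_{k,x}$ at $(a,p)$ is one of $J$. The same holds for $\hat J$. To turn derivatives into gradients, we use that
\begin{equation}\label{eq_riesz}
  \tr(Gh)=\langle pGp,h\rangle_p\qquad\text{for all }G,h\in\SC_n.
\end{equation}

\subsection{The discrete-time case}

\begin{proposition}\label{prop_sub_dt}
Let $(u_i)$ and $(v_i)$ be orthonormal bases of $\R^n$ with $Bv_i=\alpha_i(B)u_i$. Then a subgradient of $J_{k,x}$ at $(a,p)$ is
\begin{equation*}
  \frac{1}{2\ln2}\Bigl(k\,[\mu(\phi(x))-\mu(x)],\ \ p^{\frac12}\sum_{i=1}^k\bigl(u_iu_i\trn-v_iv_i\trn\bigr)\,p^{\frac12}\Bigr).
\end{equation*}
\end{proposition}

\begin{proof}
The case $k=0$ is trivial. For $k\geq1$, put $U:=p^{-\frac12}(u_1,\ldots,u_k)$, $V:=p^{-\frac12}(v_1,\ldots,v_k)$ and $D:=\Diag(\alpha_1(B),\ldots,\alpha_k(B))$. Then $AV=UD$ and $U\trn pU=V\trn pV=I$. By \eqref{eq_det} and \eqref{eq_dual},
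\begin{equation*}
  \ell(b,q):=\frac{k}{2\ln2}\,b\trn[\mu(\phi(x))-\mu(x)]+\log\det D+\frac12\log\frac{\det(U\trn qU)}{\det(V\trn qV)}\leq J_{k,x}(b,q)
\end{equation*}
on $M$, with equality at $(a,p)$. At this point, the derivative of $\ell$ with respect to $q$ in the direction $h$ is $\frac{1}{2\ln2}\tr[(UU\trn-VV\trn)h]$. The assertion follows from \eqref{eq_riesz} and Lemma \ref{lem_touch}.
\end{proof}

\subsection{The continuous-time case}

\begin{proposition}\label{prop_sub_ct}
Let $v_1,\ldots,v_k$ be orthonormal eigenvectors of $B+B\trn$ for its $k$ largest eigenvalues, and put $\Pi:=\sum_{i=1}^kv_iv_i\trn$. Then a subgradient of $\hat J_{k,x}$ at $(a,p)$ is
\begin{equation*}
  \Bigl(k\,\rmD\mu(x)F(x),\ \ p^{\frac12}(B\Pi-\Pi B)\,p^{\frac12}\Bigr).
\end{equation*}
\end{proposition}

\begin{proof}
Again, we may assume that $k\geq1$. Put $V:=p^{-\frac12}(v_1,\ldots,v_k)$. Then $V\trn pV=I$, and $\Lambda:=V\trn(pA+A\trn p)V$ is the diagonal matrix of the $k$ largest eigenvalues of $B+B\trn$. Summing the inequalities \eqref{eq_compress} gives
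\begin{equation*}
  \ell(b,q):=k\,b\trn\rmD\mu(x)F(x)+\tr\bigl[(V\trn qV)^{-1}V\trn(qA+A\trn q)V\bigr]\leq\hat J_{k,x}(b,q)
\end{equation*}
on $M$, with equality at $(a,p)$. At this point, the derivative of $\ell$ with respect to $q$ in the direction $h$ is $\tr(Gh)$, where
\begin{equation*}
  G:=AVV\trn+VV\trn A\trn-V\Lambda V\trn\in\SC_n.
\end{equation*}
Since $p^{\frac12}Gp^{\frac12}=B\Pi+\Pi B\trn-\Pi(B+B\trn)=B\Pi-\Pi B$, the assertion follows from \eqref{eq_riesz} and Lemma \ref{lem_touch}.
\end{proof}

\begin{remark}
In \cite[Sec.~5]{KHG}, subgradients are derived from results on nonsmooth spectral functions, assuming a gap after the $k$-th singular value or eigenvalue. Their evaluation requires an orthonormal basis of $(\SC_n,\langle\cdot,\cdot\rangle_p)$ and one Lyapunov equation per basis element. When there is a gap, the functions are differentiable, so the formulas above give the same vectors in closed form. For related directional derivatives, see \cite[Thm.~6.1]{Kaw}. For $J$ and $\hat J$, the gap condition can always be met by choosing the smallest maximizing $k$. Its removal matters when $k$ is prescribed, as in the dimension estimates of \cite{LKHGY}.
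\end{remark}

\section{Conclusions and future work}\label{sec_conclusions}

The convexity theorem of \cite{KHG} follows from identity \eqref{eq_key} and the max-min formula. Its continuous-time version needs in addition only the product rule and the continuity of eigenvalues, and the test matrices which prove convexity also produce subgradients. Two questions about the algorithm, both raised in \cite{KHG}, are not addressed by our argument:
\begin{itemize}
\item Theorems \ref{thm_dt} and \ref{thm_ct} concern general metrics, whereas the algorithm only uses the metrics $P_{a,p}$. We obtain no information on when this class suffices to approximate the restoration entropy.
\item An exact subgradient of $J$ or $\hat J$ is obtained from a maximizer $x\in K$, and finding one is in general a nonconvex problem. The effect of inexact subgradients is studied in \cite{LKHGY}. The closed formulas of Section \ref{sec_subgradients} may be of use in such an error analysis.
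\end{itemize}

\end{document}
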